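# SHARP CONDITIONS FOR THE UNIQUENESS OF OVERCOMPLETE LINEAR ICA MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when a linear mixture of independent real sources determines both the mixing matrix and the source distributions. Assume that no two columns are proportional, that no source characteristic function vanishes on an interval, and that at most one source has a normal convolution factor. We prove uniqueness whenever the tensor cubes of the columns satisfy no linear relation whose signs are compatible with the tails of the sources. For a generic matrix with $p$ rows this allows $p(p+1)(p+2)/6$ sources, with no moment assumptions. If all tails decay faster than every $\exp(-c|x|^{3/2})$, the matrix and the number of sources are arbitrary. The same is true under a second condition, which compares tails with smoothness and covers Laplace, gamma and logistic sources. Counterexamples show that the condition on the cubes and the exponent $3/2$ are sharp, and that the second condition is sharp up to constants for tails that decay at least like a power.

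## 1. INTRODUCTION

With more sources than sensors, the sources of a linear ICA (Independent Component Analysis) model cannot be recovered by a linear map. One can still ask whether their distributions are determined. This is the uniqueness problem of Eriksson and Koivunen [EK03], and it underlies likelihood methods for overcomplete ICA such as [LS00].

The difficulty is that two representations of a mixture may have sources whose characteristic functions differ by the exponential of a polynomial [KLR73]. Polynomials of every degree occur in such ratios, by a result of Goldberg (see [Luk83]) that was taken up in [KS16, Ili18]. The uniqueness theorem of [EK03, Theorem 5.1] avoids them in one of three ways:

- the model is separable;
- such factors are assumed to be absent, as in the discrete case of [TJ99];
- the tensor squares of the columns are linearly independent, which limits $p$ sensors to $p(p+1)/2$ sources.

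The later versions [EK04, EK06] also exclude exponential factors by assumption, and [SR00] takes low-order moments as known. The authors of [EK03] remark that they know no classification of the distributions that admit such factors. More recently, Wang and Seigal [WS24] characterized identifiability of the mixing matrix in the presence of one normal source, and Forré [For26, Theorem 6.12] proved uniqueness in normal noise for sources without normal factors and matrices of full column rank.

In this paper the exponential factors are controlled by conditions that can be read off the columns, the tails and the smoothness of the sources. The competing representation is subject to no assumption. Under the hypotheses listed in the abstract, tensor cubes take the place of tensor squares, and for light-tailed or sufficiently rough sources no rank condition is left. We also construct non-unique models at the boundary of each condition.

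The bound on the degree for light tails belongs to the line of work begun by Marcinkiewicz [Mar39], whose theorem already gives it when both tails are $O(\exp(-|x|^\alpha))$ with $\alpha>3/2$. Kamynin [Kam79] showed that a zero-free ridge function of finite order in a half-plane has order at most three, and our Lemma A.2 is a variant of this that allows zeros. The exponent $3/2$ also appears as a sufficient condition for identifying translation hidden Markov models [GLL20], and in unique continuation for the KdV equation [EKPV07]. To our knowledge the sign criterion, the roughness criterion and the matching counterexamples are new.

Section 2 gives the definitions. Section 3 contains the uniqueness theorems, and Section 4 the results showing that they are sharp. Section 5 concludes, and the proofs are collected in the Appendix.

## 2. DEFINITIONS AND PROBLEM STATEMENT

We consider the model

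$$\mathbf X=\mathsf A\mathbf S=\sum_{j=1}^m a_js_j, \tag{1}$$

where the sources $s_j$ are independent non-degenerate real random variables. The columns $a_j\in\mathbb R^p$, $p\ge2$, are nonzero and pairwise non-proportional. Any pair $(\mathsf B,\mathbf R)$ with these properties, and with $\mathsf B\mathbf R$ distributed as $\mathbf X$, is a *representation* of $\mathbf X$. It may have any number of columns. Following [EK03], the model is

1. *identifiable* if every representation has the columns of $\mathsf A$, up to order and scale;
2. *unique* if, in addition, every representation has the same source distributions, up to order, location and scale.

We write $\varphi_s$ for the characteristic function (c.f.) of $s$. The letters $c,C$ denote positive constants that may change from line to line. Three properties of a random variable $s$ will be used.

- It has a *normal factor* if $\varphi_s(t)e^{vt^2/2}$ is a c.f. for some $v>0$. Variables without one are called Gaussian-free in [For26].
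- Its right tail is *light* if $x^{-3/2}\log P(s>x)\to-\infty$ as $x\to\infty$. Its left tail is light if the right tail of $-s$ is light.
- It is *rough* if there are no constants $c,C>0$ such that

$$|\varphi_s(t)|\le C\big(P(|s|>ct^2)+e^{-|t|^3}\big)^{c}\qquad\text{for all } t. \tag{2}$$

Let $L_+$ and $L_-$ be the sets of indices of the sources with a light right tail and a light left tail, respectively. The model satisfies the *cubic condition* if the system

$$\sum_j\gamma_j\,a_j^{\otimes3}=0,\qquad \gamma_j\ge0\ \ (j\in L_+),\qquad \gamma_j\le0\ \ (j\in L_-) \tag{3}$$

has only the solution $\gamma=0$. This can be checked by linear programming. The tensors $a_j^{\otimes3}$ are the columns of the columnwise Kronecker product $\mathsf A\odot\mathsf A\odot\mathsf A$.

**Example 1.** Each of the following properties contradicts (2), and so implies that $s$ is rough.

(a) $s$ has an atom, so that $\varphi_s$ does not tend to zero.

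(b) All moments of $s$ are finite, and $s$ has no $C^\infty$ density.

(c) $Ee^{c|s|}<\infty$ for some $c$, and $s$ has no density that extends to an entire function.

(d) $P(|s|>x)\le Ce^{-cx^\alpha}$ with $0<\alpha\le3/2$, and $\limsup_{t\to\infty}t^{-2\alpha}\log|\varphi_s(t)|=0$.

In cases (a)–(c) there is also no normal factor, since a normal factor forces an entire density.

We shall assume that no source c.f. vanishes on an interval. This is automatic if one tail of the source is exponentially bounded. The c.f. is then the continuous boundary value of a function analytic in a strip, and the reflection principle applies. The assumption cannot simply be dropped, as the following variant of an example of Kotlarski [Kot67] shows.

**Example 2.** Let $\varphi$ and $\psi$ be the periodic extensions of $(1-|t|)_+$ with periods $2\pi$ and $\pi$. Both are c.f.'s of lattice distributions, and they agree within distance $2$ of $2\pi\mathbb Z$. Hence

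$$\varphi(u)\varphi(v)\varphi(u+v)=\varphi(u)\varphi(v)\psi(u+v).$$

The two functions vanish on different fractions of their periods, so the distributions are not related by location and scale. The model with columns $(1,0)^T,(0,1)^T,(1,1)^T$ and three sources with c.f. $\varphi$ is therefore not unique, although its sources are discrete.

## 3. UNIQUENESS

For a square invertible matrix, separability requires that at most one source be normal [Com94]. The main theorem gives a criterion of the same form for uniqueness with any number of sources.

**Theorem 3.1 (Uniqueness of the linear ICA model).** *Suppose that no source c.f. vanishes on an interval, and that one of the following holds:*

*(i) the model satisfies the cubic condition;*

*(ii) every source without a normal factor is rough.*

*Then the model (1) is unique if and only if it is identifiable, and this is the case if and only if at most one source has a normal factor.*

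*Proof.* See Appendix.

**Corollary 3.2.** *Suppose that no source c.f. vanishes on an interval and that at most one source has a normal factor. Then the model is unique in each of the following cases.*

*(a) $\operatorname{rank}[\mathsf A\odot\mathsf A\odot\mathsf A]=m$. This holds for almost every $\mathsf A$ when $m\le p(p+1)(p+2)/6$.*

*(b) Both tails of every source are light.*

*(c) All sources are bounded below, and some $u$ satisfies $a_j^Tu>0$ for all $j$.*

*(d) Every source has one of the properties in Example 1.*

*Proof.* Cases (a) and (b) give the cubic condition at once; for the generic statement, note that cubes span the symmetric tensors. In case (c) a solution of (3) has $\gamma_j\le0$ and $\sum_j\gamma_j(a_j^Tu)^3=0$, so $\gamma=0$. Case (d) follows from Theorem 3.1(ii). □

The two general hypotheses of the corollary hold automatically in case (c), and for the sources of Example 1(c).

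**Example 3.** Four generic sensors determine the distributions of twenty Cauchy sources, whereas the rank condition of [EK03] stops at ten. Two sensors determine any number of Laplace, logistic, gamma, uniform or finite-alphabet sources. They also determine any number of nonnegative sources mixed by a nonnegative matrix, however heavy the right tails may be.

Under the cubic condition, normal noise of unknown covariance does no harm. The next theorem replaces the full column rank in [For26, Theorem 6.12] by this condition, for sources whose c.f.'s vanish on no interval.

**Theorem 3.3 (Uniqueness in normal noise).** *Let $(\mathsf A,\mathbf Y)$ and $(\mathsf B,\mathbf Y')$ be models of the form (1) in which no source has a normal factor. Suppose that the first satisfies the cubic condition and that none of its source c.f.'s vanishes on an interval. Let $\mathbf N$ and $\mathbf N'$ be normal vectors, possibly singular, independent of $\mathbf Y$ and $\mathbf Y'$ respectively. If $\mathsf A\mathbf Y+\mathbf N$ and $\mathsf B\mathbf Y'+\mathbf N'$ have the same distribution, then the two models agree up to order, location and scale, and $\operatorname{Cov}\mathbf N=\operatorname{Cov}\mathbf N'$.*

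*Proof.* See Appendix.

## 4. NON-UNIQUENESS

The counterexamples below exist for every matrix that fails the relevant algebraic condition. By a *Lévy variable* we mean a positive variable $\ell$ with $Ee^{-z\ell}=e^{-\sqrt z}$.

**Theorem 4.1 (Sharpness of the conditions).** *Let $\mathsf A$ have nonzero, pairwise non-proportional columns.*

*(i) Let $L_+,L_-$ be index sets for which (3) has a nonzero solution. Then there are sources with non-vanishing c.f.'s and without normal factors, with light right tails on $L_+$ and light left tails on $L_-$, for which the model is not unique. If all sources are Lévy variables, the model is unique if and only if $0$ is not in the convex hull of the $a_j^{\otimes3}$.*

*(ii) Let $\operatorname{rank}[\mathsf A\odot\mathsf A\odot\mathsf A]<m$ and $K>0$. Then there are sources with entire c.f.'s, without normal factors, and with $P(|s_j|>x)\le Ce^{-Kx^{3/2}}$, for which the model is not even identifiable.*

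*(iii) Let $\operatorname{rank}[\mathsf A\odot\mathsf A\odot\mathsf A]<m$, and let $T:[0,\infty)\to(0,1]$ be nonincreasing. Then there are sources with non-vanishing c.f.'s and without normal factors for which the model is not unique and*

$$P(|s_j|>x)\le C\big(T(x/4)+e^{-cx^{3/2}}\big),\qquad |\varphi_{s_j}(t)|\ge c\,t^{-4}\,T(t^2)\quad(|t|\ge1).$$

*Proof.* See Appendix.

By (i), the cubic condition is exactly what is needed for uniqueness throughout a class of sources with prescribed light tails. In particular, the number $p(p+1)(p+2)/6$ cannot be increased. By (ii), the limit $-\infty$ in the definition of a light tail cannot be replaced by any finite bound.

Part (iii) concerns roughness. If $e^{-x^{3/2}}\le T(x)\le Cx^{-q}$ for some $q>0$, its sources satisfy

$$|\varphi_{s_j}(t)|\ge c\big(P(|s_j|>4t^2)+e^{-|t|^3}\big)^C .$$

This is the reverse of (2), with other constants. For $T(x)=e^{-x^\alpha}$ it shows that the value $0$ in Example 1(d) cannot be replaced by "finite".

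**Example 4.** Take five Lévy sources and $a_j=(1,j)^T$, $j=1,\dots,5$. The model is unique by Corollary 3.2(c). Now change the signs of $a_2$ and $a_4$. The cubes of the new columns sum to zero with the weights $1,4,6,4,1$, so the new model is not unique.

## 5. CONCLUSION

For sources whose c.f.'s vanish on no interval, and of which at most one has a normal factor, uniqueness can fail only when the cubes of the columns are linearly dependent. Light tails restrict the signs of the relations that matter, and roughness of all sources makes the relations harmless. The conditions are sharp for the classes of sources described in Theorem 4.1. They do not decide every individual model that lies outside both of them.

## A. PROOFS

The first lemma is a global form of [KLR73, Theorem 10.3.1] and uses the same finite differences. Continuation across zeros is used for Kotlarski's model in [EW12].

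**Lemma A.1.** *Let $a_1,\dots,a_{m'}\in\mathbb R^p$, $p\ge2$, be nonzero and pairwise non-proportional. Let $(s_j)$ and $(r_j)$ be two families of independent, possibly degenerate, variables such that $\sum a_js_j$ and $\sum a_jr_j$ have the same distribution. If no $\varphi_{s_j}$ vanishes on an interval, then there are real polynomials $Q_j$ with $Q_j(0)=0$ such that*

$$\varphi_{r_j}(t)=\varphi_{s_j}(t)e^{Q_j(it)}\quad(t\in\mathbb R),\qquad \sum_jQ_j(a_j^Tu)\equiv0. \tag{4}$$

*Proof.* We have $\prod\varphi_{s_j}(a_j^Tu)=\prod\varphi_{r_j}(a_j^Tu)$. The left side is nonzero on a dense open set, so no $\varphi_{r_j}$ vanishes on an interval either.

Fix $j$ and $t_0$. On the hyperplane $a_j^Tu=t_0$, each $a_l^Tu$ with $l\ne j$ is a non-constant affine function. Hence the hyperplane contains a point at which all factors with $l\neq j$, on both sides, are nonzero. Moving from this point in the direction $a_j$ shows that, near $t_0$, the function $\varphi_{r_j}$ equals $\varphi_{s_j}$ times a continuous zero-free function.

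The set where $\varphi_{s_j}\ne0$ is dense, so these local factors agree on overlaps. They define a continuous zero-free function on $\mathbb R$, which we write as $e^{P_j}$ with $P_j$ continuous and $P_j(0)=0$. By density, $\exp\sum_jP_j(a_j^Tu)=1$ everywhere. By continuity, $\sum_jP_j(a_j^Tu)=0$.

For each $l\ne j$ choose $v_l$ with $a_l^Tv_l=0$ and $a_j^Tv_l=1$. Taking differences with the steps $hv_l$ removes all terms but the $j$th and gives $\Delta_h^{m'-1}P_j=0$ for all $h$. By Fréchet's theorem $P_j$ is a polynomial. Since $P_j(-t)=\overline{P_j(t)}$, it has the form $Q_j(it)$ with $Q_j$ real. Each homogeneous part of $\sum_jQ_j(ia_j^Tu)$ vanishes, which gives (4). □

**Lemma A.2.** *Let $s$ have a light right tail, and let $\varphi_r(t)=\varphi_s(t)e^{Q(it)}$ for a real polynomial $Q$. Then $\deg Q\le3$, and the coefficient of $z^3$ in $Q$ is nonnegative.*

*Proof.* The function $M(z)=Ee^{zs}$ is continuous for $\operatorname{Re}z\ge0$ and analytic for $\operatorname{Re}z>0$. For every $K$ we have $Ee^{Ks_+^{3/2}}<\infty$ and $xs\le Ks_+^{3/2}+x^3/K^2$ for $x\ge 0$. Also $M(x)\ge e^{-Cx}/2$. Hence

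$$\log M(x)=o(x^3)\qquad(x\to+\infty). \tag{5}$$

The function $E[e^{zr};r>0]$ is analytic in the left half-plane and continuous in its closure. On the imaginary axis it equals $M(z)e^{Q(z)}-E[e^{zr};r\le0]$, which has the same properties in the right half-plane. By Morera's theorem it extends to an entire function.

A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point [Wid41, Chapter II, §5]. Therefore $Ee^{zr}$ converges for $\operatorname{Re}z\ge0$ and equals $M(z)e^{Q(z)}$ there. The inequality $|Ee^{zr}|\le Ee^{r\operatorname{Re}z}$ now reads

$$\log|M(z)|\le\log M(\operatorname{Re}z)+Q(\operatorname{Re}z)-\operatorname{Re}Q(z). \tag{6}$$

Let $qz^k$ be the leading term of $Q$, and suppose that $k\ge4$, or that $k=3$ and $q<0$. The function $\cos k\theta-\cos^k\theta$ is negative at $\theta=\pi/k$. For $k\ge5$ it is positive at $2\pi/k$, and for $k=4$ it is positive near $\pi/2$. So there is a non-real $w_0$ with $\operatorname{Re}w_0>0$ and $q\big((\operatorname{Re}w_0)^k-\operatorname{Re}w_0^k\big)<0$.

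Consider the subharmonic functions $u_\rho(w)=\rho^{-3}\log|M(\rho w)|$ as $\rho\to\infty$. By (5), $u_\rho\le o(1)$ uniformly on compact subsets of the right half-plane. By (5) and (6), $u_\rho\le-c$ on a fixed neighbourhood of $w_0$ for large $\rho$.

The circle through $w_0$ on which $|w-1|/|w+1|$ is constant lies in the right half-plane and encloses $1$. The Poisson inequality on this circle gives $\limsup u_\rho(1)<0$, contradicting (5). □

**Lemma A.3.** *In Lemma A.1, suppose that the $a_j$ and $s_j$ satisfy the cubic condition. Then every $Q_j$ has degree at most two.*

*Proof.* Suppose that the largest degree is $k\ge3$, and let $q_j$ be the coefficient of $z^k$ in $Q_j$. By (4), $\sum q_ja_j^{\otimes k}=0$. Choose $v$ with all $a_j^Tv\ne0$ and put $\gamma_j=q_j(a_j^Tv)^{k-3}$. Then $\gamma\neq0$ and $\sum\gamma_ja_j^{\otimes3}=0$.

Apply Lemma A.2 to $s_j$ for $j\in L_+$, and to $-s_j$ for $j\in L_-$. If $k=3$, it gives the signs required in (3). If $k\ge4$, it gives $\gamma_j=0$ on $L_+\cup L_-$. Both cases contradict the cubic condition. □

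**Lemma A.4.** *If $\varphi_r=\varphi_se^{iV}$ for a real polynomial $V$ of degree $k\ge3$, then $s$ is not rough.*

*Proof.* Shift $r$ so that $0$ is a median. This changes only the linear term of $V$. Since $|\varphi_r|=|\varphi_s|$, the symmetrizations of $r$ and $s$ have the same distribution. The weak symmetrization inequalities give

$$\beta(R):=P(|s|>R)+P(|r|>R)\le5P(|s|>R/2).$$

There are constants $c_1>0$ and $\kappa\ge1$ such that, for large $\tau$ and with $D=c_1\tau^{k-1}$, we have $D\le|V'|\le\kappa D$ on $[\tau,2\tau]$. For $1\le n\le D\tau/2\pi$ we can therefore choose $\tau<t_1<\dots<t_n\le2\tau$ with $|V(t_l)-V(\tau)|=(2l-1)\pi$. These points satisfy

$$t_l-\tau\le\frac{2\pi l}{D},\qquad |t_l-t_h|\ge\frac{2\pi|l-h|}{\kappa D}.$$

The function $J=\varphi_r+e^{iV(\tau)}\varphi_s$ vanishes at every $t_l$, and $|J(\tau)|=2|\varphi_s(\tau)|$. Define $J_R$ in the same way, with the expectations restricted to $|r|\le R$ and $|s|\le R$. Then $|J-J_R|\le\beta(R)$ and $|J_R^{(n)}|\le2R^n$.

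Interpolate $J_R$ at $t_1,\dots,t_n$ and evaluate at $\tau$. The $l$th Lagrange basis polynomial has modulus at most

$$\prod_{h\ne l}\frac{\kappa h}{|l-h|}=\kappa^{n-1}\binom nl .$$

The remainder is at most $(2R^n/n!)\prod_l(t_l-\tau)\le2(2\pi R/D)^n$. With $R=D/(2\pi e)$ we obtain

$$|\varphi_s(\tau)|\le(2\kappa)^n\beta(R)+e^{-n}.$$

This is also true for $n=0$.

Put $\eta=P(|s|>c_1\tau^2/(4\pi e))+e^{-\tau^3}$. For large $\tau$ we have $\eta\le1$ and $\beta(R)\le5\eta$. Fix $\theta>0$ with $\theta\le c_1/2\pi$ and $\theta\log(2\kappa)\le1/2$. Then $n=\lfloor\theta\log(1/\eta)\rfloor$ is admissible, and it gives $|\varphi_s(\tau)|\le5\eta^{1/2}+e\eta^\theta$. Since $|\varphi_s|$ is even and bounded, (2) follows. □

**Proof of Theorem 3.1.** Uniqueness implies identifiability by definition.

Suppose that $s_1$ and $s_2$ have normal factors. Split off independent centred normal variables $n_1,n_2$ of the same small variance, so that the remainders are non-degenerate. The vector $a_1n_1+a_2n_2$ has the distribution of

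$$(a_1\cos\theta+a_2\sin\theta)n_1+(a_2\cos\theta-a_1\sin\theta)n_2 .$$

For all but finitely many $\theta\in[0,\pi)$ this gives a representation with two new columns. So the model is not identifiable.

It remains to prove uniqueness when $s_2,\dots,s_m$ have no normal factor. Given another representation, list its new directions as $a_{m+1},\dots,a_{m'}$ and rescale its sources to match the $a_j$. Put $s_j=0$ or $r_j=0$ whenever a direction is missing from a representation. The zero variable is rough, has two light tails and has no normal factor. Thus hypothesis (i) or (ii) is preserved, and Lemma A.1 applies.

Write $Q_j(it)=U_j(t)+iV_j(t)$, with $U_j$ real and even and $V_j$ real and odd. Choose $u$ with $a_1^Tu=0$ and $a_j^Tu\ne0$ for $j\ge2$. By (4),

$$\sum_{j\ge2}U_j(t\,a_j^Tu)=0\qquad\text{for all }t. \tag{7}$$

We claim that $Q_j$ is linear for $j\ge2$.

(i) By Lemma A.3, $V_j$ is linear and $U_j=-b_jt^2/2$. Since $s_j$ has no normal factor, $b_j\ge0$. Now (7) forces $b_j=0$ for all $j\ge2$.

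(ii) Let $j\ge2$. We have $|\varphi_{s_j}|\le e^{-U_j}$. If $\deg U_j\ge4$, the leading coefficient of $U_j$ must be negative, since otherwise $s_j$ would satisfy (2). Such terms cannot cancel in the highest degree of (7). Hence $U_j=-b_jt^2/2$ for all $j\ge2$.

If $b_j\le0$, then $\varphi_{s_j}e^{iV_j}=\varphi_{r_j}e^{b_jt^2/2}$ is a c.f., so $V_j$ is linear by Lemma A.4. It follows that $\varphi_{s_j}e^{-b_jt^2/2}$ is a c.f., and so $b_j=0$. Thus no $b_j$ is negative. By (7) all of them vanish, and the argument just given shows that all $V_j$ with $j\ge2$ are linear.

This proves the claim, and (4) shows that $Q_1$ is linear too. Hence each $r_j$ is distributed as a shift of $s_j$. In particular, $r_j$ is degenerate exactly when $s_j$ is, so the two representations have the same directions. □

**Proof of Theorem 3.3.** Expand $\mathbf N$ and $\mathbf N'$ along eigenbases of their covariance matrices, and list all directions that occur. The two vectors become $\sum a_j(y_j+n_j)$ and $\sum a_j(y_j'+n_j')$. Here $n_j,n_j'$ are normal, possibly degenerate, and missing terms are zero.

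Adding a normal variable preserves light tails, and normal variables have two light tails. So the first family satisfies the cubic condition, and Lemmas A.1 and A.3 give $Q_j(it)=i\mu_jt-b_jt^2/2$ with $\sum b_ja_ja_j^T=0$.

Up to a shift, therefore, $\varphi_{y_j'}=\varphi_{y_j}e^{-d_jt^2/2}$ with $d_j=b_j+\operatorname{Var}n_j-\operatorname{Var}n_j'$. Neither variable has a normal factor, so $d_j=0$. Thus $y_j'$ is distributed as a shift of $y_j$, and $\operatorname{Cov}\mathbf N'-\operatorname{Cov}\mathbf N=\sum b_ja_ja_j^T=0$. □

The counterexamples need pairs of distributions whose c.f.'s differ by a cubic phase. In the next two lemmas positivity is proved by the saddle point method.

**Lemma A.5.** *For all sufficiently small $\varepsilon>0$, the function $\exp(-\sqrt{it}+\varepsilon(it)^3)$ is a c.f.*

*Proof.* Put $K(z)=-\sqrt z+\varepsilon z^3$, with the principal root, and

$$f_\varepsilon(x)=\frac1{2\pi}\int e^{K(iy)-ixy}\,dy .$$

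This function is real. For $\varepsilon=0$ it is the density of $-\ell$, which equals $(2\sqrt\pi)^{-1}|x|^{-3/2}e^{-1/(4|x|)}$ for $x<0$.

The function $e^{-\sqrt{iy}}(e^{-i\varepsilon y^3}-1)$ is $C^2$. It and its second derivative have $L^1$ norms $O(\varepsilon)$ for $\varepsilon\le1$. Hence

$$|f_\varepsilon(x)-f_0(x)|\le\frac{C\varepsilon}{1+x^2}. \tag{8}$$

So $f_\varepsilon$ is integrable, with Fourier transform $e^{K(it)}$. It remains to show that it is positive.

Let $\xi\ge1$ and $x=K'(\xi)$. Moving the contour to $\operatorname{Re}z=\xi$ gives

$$2\pi e^{x\xi-K(\xi)}f_\varepsilon(x)=\int e^{\Phi(y)}dy,\qquad \Phi(y)=K(\xi+iy)-K(\xi)-iyK'(\xi).$$

Write $v=K''(\xi)=v_1+v_2$, with $v_1=\xi^{-3/2}/4$ and $v_2=6\varepsilon\xi$. On the contour $|K'''|\le3v/(2\xi)$. Since $\xi\sqrt v\ge\xi^{1/4}/2$,

$$|\Phi(w/\sqrt v)+w^2/2|\le|w|^3\xi^{-1/4}.$$

Let $\nu(w)=\min(w^2,|w|^{1/2})$. From $\operatorname{Re}\sqrt{1+iw}-1\ge c\nu(w)$ and $v_1\le1$ we get

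$$\operatorname{Re}\Phi(y)\le-c\nu(\sqrt{v_1}\,y)-v_2y^2/2 .$$

One of $v_1,v_2$ is at least $v/2$, so $\operatorname{Re}\Phi(w/\sqrt v)\le-c\nu(w)$ with an absolute constant $c$. By dominated convergence, $\sqrt v\int e^{\Phi}\to\sqrt{2\pi}$ as $\xi\to\infty$, uniformly in $\varepsilon$.

Hence there is $\xi_0$, independent of $\varepsilon$, such that $f_\varepsilon(x)>0$ for $x\ge K'(\xi_0)=3\varepsilon\xi_0^2-1/(2\sqrt{\xi_0})$. For small $\varepsilon$ this covers all $x\ge-1/(4\sqrt{\xi_0})$. On the remaining half-line $f_0(x)\ge c/(1+x^2)$, so (8) gives positivity for small $\varepsilon$. □

For the second construction, the *transform* of $f$ means $\int f(x)e^{zx}dx$, and we write $z=\xi+iy$. Define

$$h(z)=\big(1-z^2+\tfrac12z^4\big)e^{z^2},\qquad H(z)=\prod_{n\ge1}h(zn^{-1/3}),\qquad g(x)=\operatorname{Ai}(|x|).$$

The Airy function $\operatorname{Ai}$ is positive, decreasing and convex on $[0,\infty)$. So $g>0$, and the transform $M_g$ of $g$, which is even and entire, satisfies $M_g(iy)\ge0$ by Pólya's criterion. Two integrations by parts give $M_g(iy)=O(y^{-2})$. For $\delta>0$ and $\tau\ge0$ put

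$$H_\tau(z)=\tfrac12\big[H(\delta(z+i\tau))+H(\delta(z-i\tau))\big].$$

**Lemma A.6.** *The function $H$ is even, entire, and positive on both coordinate axes. There is $\delta>0$ with the following property. For $Q(z)=\varepsilon z^3+bz^2$ with real $|\varepsilon|,|b|\le\delta^4$, the functions $M_gH_0e^Q$ and $H_\tau e^Q$ are the transforms of real continuous functions $F_Q$ and $k_{\tau,Q}$ that satisfy*

$$ce^{-|x|^{3/2}}\le F_Q(x)\le Ce^{-|x|^{3/2}/2}, \tag{9}$$

$$|k_{\tau,Q}(x)|\le C\exp\big(2|b|\tau^2-2(|x|-\tau^2)_+^{3/2}\big). \tag{10}$$

*The constants do not depend on $\tau$.*

*Proof.* **Estimates for $H$.** We have $h(z)=1+z^6/6+O(z^8)$ at zero, and $\log|h(z)|=\operatorname{Re}z^2+O(\log|z|)$ at infinity. The zeros of $h$ have arguments $\pm\pi/8$ and $\pm7\pi/8$. Also $h>0$ on the real axis, and $0<h(iy)<1$ for real $y\ne0$. Put $\mu(z)=\min(|z|^6,|z|^2)$. These facts and compactness give:

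- $\log|h|\le C\mu$ everywhere;
- $\log|h|\le-c\mu$ in a narrow double cone around the imaginary axis;
- $|\log h|\le C\mu$ in the sector $|\arg z|\le\pi/10$, for the branch that is real on the positive axis.

Moreover, $|z|^3-1\le\sum_n\mu(zn^{-1/3})\le4|z|^3$. So the product converges and has the stated properties, and

$$\log|H(z)|\le C(1+|\xi|^3)-c|y|^3\quad\text{everywhere},\qquad |\log H(z)|\le C|z|^3\quad\text{in the sector}. \tag{11}$$

Let $W=H_0e^Q$. For small $\delta$, with constants independent of $\delta$ and $Q$,

$$\log|W(z)|\le C(1+\delta^3|\xi|^3)-c\delta^3|y|^3,\qquad |\log W(z)|\le C\delta^3|z|^3, \tag{12}$$

where the second bound holds in the sector for $|z|\ge1$. Define

$$F_Q(x)=\frac1{2\pi}\int M_g(z)W(z)e^{-zx}\,dy .$$

By (12) the integral does not depend on $\xi$. Hence $F_Q$ decays faster than every exponential and has transform $M_gW$. It is real because $M_gW$ is real on the real axis.

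**Proof of (9).** The transform of $\operatorname{Ai}$ is $e^{z^3/3}$ for $\xi>0$ [DLMF, §9.10]. Therefore

$$M_g(z)=e^{z^3/3}+E(z),\qquad E(z)=\int_0^\infty\big(\operatorname{Ai}(x)-\operatorname{Ai}(-x)\big)e^{-zx}dx .$$

The bracket vanishes at $0$ and its second derivative is $O(x)$. So $|E(z)|\le C|z|^{-2}$ for $\xi\ge1$.

Put $K=z^3/3+\log W$ and let $\xi\ge2$. The disc $|z-\xi|\le\xi/4$ lies in the part of the sector where (12) holds. Cauchy's estimates give

$$K(\xi)=\big(\tfrac13+O(\delta^3)\big)\xi^3,\qquad K'(\xi)=\big(1+O(\delta^3)\big)\xi^2,\qquad K''(\xi)=\big(2+O(\delta^3)\big)\xi .$$

For small $\delta$ they also give $|K'''(z)|\le3$ on $|z-\xi|\le\xi/8$. Take $x=K'(\xi)$ and split the integral for $2\pi e^{x\xi-K(\xi)}F_Q(x)$ into three parts.

- The term $e^{z^3/3}$ on $|y|\le\xi/8$. The integrand is the exponential of $-K''(\xi)y^2/2$ plus an error of modulus at most $|y|^3/2$. It is dominated by $e^{-\xi y^2/2}$. This part is $(1+o(1))\sqrt{2\pi/K''(\xi)}$ as $\xi\to\infty$.
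- The term $e^{z^3/3}$ on $|y|>\xi/8$. Here $|e^{z^3/3}|=e^{\xi^3/3-\xi y^2}$, and $|W(z)|/W(\xi)\le Ce^{C\delta^3\xi^3}$ by (12). This part is $O(e^{C\delta^3\xi^3-\xi^3/64})$.
- The term $E$. In the same way, this part is $O(e^{C\delta^3\xi^3-\xi^3/3})$.

All three estimates are uniform in small $\delta$ and in $Q$. So there is $x_0$, independent of both, such that for $x\ge x_0$ the value $F_Q(x)$ lies between two positive constant multiples of

$$\xi^{-1/2}e^{K(\xi)-x\xi}=\xi^{-1/2}\exp\big(-(\tfrac23+O(\delta^3))x^{3/2}\big).$$

This gives (9) for $x\ge x_0$. Replacing $\varepsilon$ by $-\varepsilon$ gives it for $x\le-x_0$.

Finally, $W(iy)$ is uniformly bounded and tends to $1$ as $\delta\to0$, and $M_g(iy)$ is integrable. Hence $F_Q\to g$ uniformly in $x$ and $Q$. For small $\delta$, (9) therefore holds on $[-x_0,x_0]$ as well.

**Proof of (10).** Define $k_{\tau,Q}$ by the same inversion formula. In the two terms of $H_\tau$ substitute $y=v\mp\tau$. For small $\delta$,

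$$\operatorname{Re}Q(z)\le C\delta^4(1+|\xi|^3+|v|^3)+|\xi|\tau^2+2|b|\tau^2 .$$

Together with (11), this gives for every real $\xi$

$$|k_{\tau,Q}(x)|\le C_\delta\exp\big(2|b|\tau^2+C\delta^3|\xi|^3+|\xi|\tau^2-\xi x\big).$$

Fix $\delta$ so small that also $27C\delta^3\le1$, and take $\xi=3\operatorname{sgn}(x)(|x|-\tau^2)_+^{1/2}$. □

**Proof of Theorem 4.1.** In each part we take a nonzero $\gamma$ with $\sum\gamma_ja_j^{\otimes3}=0$ and $\max|\gamma_j|=1$. We construct sources such that, for a fixed $\varepsilon\ne0$,

$$\varphi_{r_j}(t)=\varphi_{s_j}(t)\exp\big(\varepsilon\gamma_j(it)^3\big). \tag{13}$$

Then $\mathsf A\mathbf R$ and $\mathsf A\mathbf S$ have the same distribution.

(i) Let $\gamma$ solve (3). If $\gamma_j\ne0$, let $s_j$ be distributed as $-\operatorname{sgn}(\gamma_j)\ell$. This variable is bounded on the side where a light tail may be required. For small $\varepsilon>0$, Lemma A.5 with parameter $\varepsilon|\gamma_j|$, reflected if necessary, supplies $r_j$ satisfying (13). If $\gamma_j=0$, let $s_j$ and $r_j$ be Bernoulli with parameter $1/3$.

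These sources have non-vanishing c.f.'s and no normal factors. The continuous logarithms of their c.f.'s are $O(|t|)$ at infinity, while that of $\varphi_{r_j}$ grows like $|t|^3$ when $\gamma_j\ne0$. So such an $r_j$ is not an affine image of any source, and the model is not unique.

If all sources are Lévy variables, then $L_+$ is empty and $L_-$ contains all indices. So (3) has a nonzero solution exactly when $0$ is in the convex hull of the cubes. In that case the construction applies, with Lévy variables also where $\gamma_j=0$. Otherwise Theorem 3.1(i) gives uniqueness.

(ii) Take $Q=\delta^4(z^3-z^2)$. By (9) and (10), the continuous function $|k_{\tau,-Q}|/F_0$ tends to zero at infinity. It therefore attains a maximum $\Lambda_\tau$. Evaluating the transform of $k_{\tau,-Q}$ at $1+i\tau$ gives

$$\Lambda_\tau\int F_0(x)e^xdx\ \ge\ \big|H_\tau(1+i\tau)\,e^{-Q(1+i\tau)}\big|=\big(\tfrac12H(\delta)+o(1)\big)e^{2\delta^4\tau^2}.$$

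Hence $\Lambda_\tau\to\infty$. Choose $\lambda=\pm1/\Lambda_\tau$ so that

$$G=F_0+\lambda k_{\tau,-Q}$$

has a zero. Then $0\le G\le2F_0$. Since $k_{\tau,0}(x)=k_{0,0}(x)\cos\tau x$, the estimates (9) and (10) show that

$$\widetilde G=F_Q+\lambda k_{\tau,0}$$

is positive for large $\tau$. The transform of $\widetilde G$ is $e^Q$ times that of $G$, so the two functions have the same mass. Normalize them to be the densities of $s$ and $\tilde s$.

A variable with a normal factor has an everywhere positive continuous density, so $s$ has no normal factor. Let $r$ be the sum of $\tilde s$ and an independent centred normal variable of variance $2\delta^4$. Then $r$ has a normal factor, and $\varphi_r(t)=\varphi_s(t)e^{\delta^4(it)^3}$.

For $\gamma_j\neq0$, take $s_j$ and $r_j$ to be copies of $\gamma_j^{1/3}s$ and $\gamma_j^{1/3}r$, with the real cube root. For $\gamma_j=0$, take both to be copies of $s$. Then (13) holds.

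At least two $\gamma_j$ are nonzero, so at least two $r_j$ have normal factors. The rotation in the proof of Theorem 3.1 now gives a representation with new columns. The tail bound follows from (9) after all sources are multiplied by a small constant, and it implies that the c.f.'s are entire.

(iii) Take $Q=\delta^4z^3$, and let $P$ stand for either $0$ or $Q$. Let $I_n$ be the indicator of $[-n^2-1,n^2+1]$. By (9),

$$(I_n*F_P)(x)\ge c\exp\big(-(|x|-n^2)_+^{3/2}\big).$$

By (10) there is therefore $\lambda>0$ with $\lambda|k_{n,P}|\le I_n*F_P$ for all $n\ge1$. Put $\omega_n=n^{-4}T(n^2)/10$, so that $\sum\omega_n\|I_n\|_1<1$. Define

$$G_P=F_P+\sum_{n\ge1}\omega_n\big(I_n*F_P+\lambda k_{n,P}\big).$$

Both functions are positive and integrable. Splitting the sum at $n^2=x/4$ and using (9) shows that their mass outside $[-x,x]$ is at most $C(T(x/4)+e^{-cx^{3/2}})$.

Their Fourier transforms satisfy $\widehat G_Q(t)=\widehat G_0(t)e^{Q(it)}$, where

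$$\widehat G_0(t)=M_g(it)H(i\delta t)\Big(1+\sum_n\omega_n\widehat I_n(t)\Big)+\lambda\sum_n\omega_nH_n(it).$$

The first term is nonnegative, and every term of the last sum is positive. So $\widehat G_0>0$. For $|t|\ge1$, the term with $n=\lfloor|t|\rfloor$ gives $\widehat G_0(t)\ge c\,t^{-4}T(t^2)$.

Normalize the two transforms to c.f.'s. Multiply both by $e^{vt^2/2}$, where $v\ge0$ is the largest number for which both remain c.f.'s. The admissible $v$ are bounded because c.f.'s have modulus at most one, and the maximum is attained by Lévy's continuity theorem. This operation does not decrease the moduli. It increases the tail probabilities by a factor of at most $2$, since a centred normal variable takes each sign with probability $1/2$.

By maximality, one of the two resulting variables has no normal factor. Call it $s$ and call the other $r$, so that $\varphi_r(t)=\varphi_s(t)e^{\pm\delta^4(it)^3}$. One of these c.f.'s is positive and the other has a cubic phase. Hence $s$ and $r$ are non-degenerate, and neither is an affine image of the other.

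Define $s_j$ and $r_j$ from $s$ and $r$ as in (ii). Then (13) holds and the model is not unique. The two bounds pass from $s$ to the $s_j$, with new constants, because $|\gamma_j|\le1$ and $T$ is nonincreasing. □

## B. REFERENCES

[Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

[DLMF] *NIST Digital Library of Mathematical Functions*, Chapter 9: Airy and Related Functions.

[EK03] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. In *Proc. 4th Int. Symp. on ICA and Blind Signal Separation*, Nara, Japan, 2003.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

[EK06] J. Eriksson and V. Koivunen. Complex random vectors and ICA models: identifiability, uniqueness, and separability. *IEEE Trans. on Information Theory*, 52(3):1017–1029, 2006.

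[EKPV07] L. Escauriaza, C.E. Kenig, G. Ponce, and L. Vega. On uniqueness properties of solutions of the k-generalized KdV equations. *J. Functional Analysis*, 244:504–535, 2007.

[EW12] K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory*, 28(4):925–932, 2012.

[For26] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[GLL20] É. Gassiat, S. Le Corff, and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Machine Learning Research*, 21, 2020.

[Ili18] A.I. Il'inskii. On notions of Q-independence and Q-identical distributiveness. arXiv:1801.04090, 2018.

[Kam79] I.P. Kamynin. A generalization of Marcinkiewicz's theorem on entire characteristic functions of probability distributions. *Zap. Nauchn. Sem. LOMI*, 85:94–103, 1979. Translated in *J. Soviet Math.*, 20(3):2175–2180, 1982.

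[KLR73] A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[Kot67] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Mathematics*, 20:69–76, 1967.

[KS16] A.M. Kagan and G.J. Székely. An analytic generalization of independence and identical distributiveness. *Statistics and Probability Letters*, 110:244–248, 2016.

[LS00] M.S. Lewicki and T.J. Sejnowski. Learning overcomplete representations. *Neural Computation*, 12(2):337–365, 2000.

[Luk83] E. Lukacs. *Developments in Characteristic Function Theory*. Griffin, 1983.

[Mar39] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618, 1939.

[SR00] G.J. Székely and C.R. Rao. Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A*, 62:193–202, 2000.

[TJ99] A. Taleb and C. Jutten. On underdetermined source separation. In *Proc. ICASSP*, volume 3, pages 1445–1448, 1999.

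[Wid41] D.V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

[WS24] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
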